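\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{definitn}{Definition}
\newtheorem{remrk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xh}{\hat{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\LS}{LS}

\begin{document}

\title{A Short Proof of the Recovery Guarantee for Subspace Pursuit
with Prior Support Quality Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

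\begin{abstract}
In this paper, we revisit the modified subspace pursuit (M-SP)
algorithm of Rao and Lau, which recovers a chunk-sparse signal with
the help of a prior support of known quality. We give a short proof of
their recovery distortion bound. The proof follows only the norm of
the residue, through two inequalities that come directly from the
definition of the restricted isometry property. It needs no
near-orthogonality, pseudoinverse or missed-support estimates. It also
yields a smaller distortion constant and relaxes the requirement on
the isometry constant from $0.246$ to $1/3$. Finally, we recover the
iteration count of Rao and Lau by a brief additional argument, and we
show that the proofs cover their conservative algorithm as well.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) seeks a sparse signal $\X$ from
under-determined noisy measurements
\begin{equation}
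\Y=\Phi\X+\N.\label{eq:model}
\end{equation}
Subspace pursuit (SP) \cite{dai} is a standard greedy method for this
task. Each iteration merges new indices into the estimated support,
solves a least squares (LS) problem, and cuts the support back to its
original size. In \cite{rao}, Rao and Lau proposed a modified SP
(M-SP) for the case in which a given number of indices of a prior
support are known to be correct. Their main theorem
\cite[Thm.~1]{rao} bounds the distortion of the output under a
restricted isometry property (RIP) \cite{candes,eldar} with constant
below $0.246$. The order of this RIP decreases as the prior support
improves.

In the literature, SP has been analyzed in two ways. The works
\cite{dai,song,rao} track the part of the signal that each
intermediate support misses. For instance, the proof in \cite{rao}
chains three such estimates, which rest on bounds for cross Gram
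matrices, pseudoinverses and projections. The most compact proof of
this type that we know is due to Song, Xia and Liu \cite{song}. It
reaches the constant $0.4859$ for conventional SP by combining an
identification estimate, a pruning estimate and two applications of an
LS perturbation estimate. On the other hand, the works \cite{jtd,jtk}
track the LS objective, and they are the closest to ours. However, the
SP guarantee in \cite[Sec.~4]{jtd}, with constant $0.35$, is stated
for noiseless signals with nonzero entries $\pm1$, while \cite{jtk}
runs the algorithm with an enlarged sparsity level.

In this paper, we follow the second approach and prove the whole of
\cite[Thm.~1]{rao}. Our aim is a simpler proof, and we do not try to
match the constant of \cite{song}. There are three points to address:
\begin{itemize}
\item \textbf{Gain from the Support Merge}: The LS solution on the
merged support does at least as well as one gradient step. This
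estimate is standard for fully corrective methods \cite{ssz,jtd,jtk}.
\item \textbf{Loss in the Support Refinement}: The usual bound on this
loss is too weak to reach $0.246$. We sharpen it by splitting the LS
solution along the true support. This is the key step.
\item \textbf{Distortion at the Stopping Time}: If the algorithm stops
for lack of progress, the loss is at least the gain. This forces the
residue down to a multiple of the noise level.
\end{itemize}

Section II recalls the model and the algorithm. Section III states the
performance results, and Section IV extends them to model mismatch.
Appendices A--C contain the complete proof of the main theorem.
Appendix D is needed only for the iteration count.

\textit{Notations}: $\|\cdot\|$ is the Frobenius norm,
$(\cdot)^{H}$ is the conjugate transpose, and
$\langle\mathbf{U},\V\rangle=\mathrm{Re}\,\mathrm{tr}(\mathbf{U}^{H}\V)$.

\section{System Model}

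\subsection{Signal Model and Prior Support Information}

In (\ref{eq:model}), let $\Phi\in\mathbb{C}^{M\times Kd}$,
$\X\in\mathbb{C}^{Kd\times L}$ and $\eta=\|\N\|$. We view a matrix
$\V\in\mathbb{C}^{Kd\times L}$ as a stack of \emph{chunks}
$\V[1],\dots,\V[K]$ of size $d\times L$. Its \emph{support} is the
index set of its nonzero chunks. We write $\V_{\cS}$ for the matrix
obtained from $\V$ by setting the chunks outside $\cS$ to zero.

The support $\cT$ of $\X$ is unknown. We are given a sparsity bound
$\bar{s}\leq K$, a prior support $\cT_{0}$ and a quality parameter
$s_{c}\geq0$ such that
\[
|\cT|\leq\bar{s},\qquad|\cT_{0}|\leq\bar{s},\qquad
|\cT\cap\cT_{0}|\geq s_{c}.
\]

\subsection{The M-SP Algorithm}

\begin{definitn}[Selection Rule]
Given $\V$, let $\cU_{1}$ index the $s_{c}$ chunks of largest norm
within $\cT_{0}$, and let $\cU_{2}$ index the $\bar{s}-s_{c}$ chunks
of largest norm outside $\cU_{1}$. Ties are broken arbitrarily. We put
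$\Sel(\V)=\cU_{1}\cup\cU_{2}$.
\end{definitn}

Let $\LS(\cS)$ be the minimizer of $\|\Y-\Phi\V\|$ over all $\V$
supported in $\cS$. Its residue $\Y-\Phi\LS(\cS)$ is orthogonal to
$\Phi\V$ for every such $\V$. Algorithm \ref{alg:msp} restates the
M-SP in this notation.

\begin{algorithm}
\textbf{Step 1}: Put $\cS_{0}=\emptyset$, $\Xh_{0}=\mathbf{0}$,
$\R_{0}=\Y$, $r_{0}=\|\Y\|$.

\textbf{Step 2}: For $l=0,1,\dots$
\begin{itemize}
\item \textbf{A} (\emph{Merge}): $\cA=\cS_{l}\cup\Sel(\Phi^{H}\R_{l})$.
\item \textbf{B} (\emph{LS}): $\Z=\LS(\cA)$.
\item \textbf{C} (\emph{Refinement}): $\cS_{l+1}=\Sel(\Z)$.
\item \textbf{D} (\emph{Estimate}): $\Xh_{l+1}=\LS(\cS_{l+1})$.
\item \textbf{E} (\emph{Residue}): $\R_{l+1}=\Y-\Phi\Xh_{l+1}$,
$r_{l+1}=\|\R_{l+1}\|$.
\item \textbf{F} (\emph{Stop}): If $r_{l+1}\leq\gamma$, return
$(\hat{\cT},\Xh)=(\cS_{l+1},\Xh_{l+1})$. Otherwise, if
$r_{l+1}\geq r_{l}$, return $(\hat{\cT},\Xh)=(\cS_{l},\Xh_{l})$.
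\end{itemize}
\caption{\label{alg:msp}M-SP \cite{rao} with threshold $\gamma\geq0$.}
\end{algorithm}

\section{Performance Analysis of the M-SP}

\subsection{Preliminaries}

\begin{definitn}[Block-RIP \cite{eldar}]
The constant $\delta_{k|d}$ is the least $t\geq0$ such that
$(1-t)\|\mathbf{v}\|^{2}\leq\|\Phi\mathbf{v}\|^{2}\leq(1+t)\|\mathbf{v}\|^{2}$
for all $\mathbf{v}\in\mathbb{C}^{Kd}$ with at most $k$ nonzero
$d\times1$ chunks.
\end{definitn}

As in \cite{rao}, the relevant orders are $\bar{s}\leq s_{1}\leq s_{2}$,
where
\begin{align*}
s_{1} & =2\bar{s}+\min(0,|\cT_{0}|-2s_{c}),\\
s_{2} & =3\bar{s}+\min(0,|\cT_{0}|-3s_{c}).
\end{align*}
Throughout, we assume $\delta\triangleq\delta_{s_{2}|d}<1$ and write
\[
\alpha=1-\delta,\qquad\beta=1+\delta,\qquad\kappa=\beta/\alpha.
\]
Summing over columns, we see that every $\V$ with at most $s_{2}$
nonzero chunks satisfies
\begin{equation}
\alpha\|\V\|^{2}\leq\|\Phi\V\|^{2}\leq\beta\|\V\|^{2}.\label{eq:rip}
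\end{equation}
The prior support enters the analysis only through the next two facts,
which are also used in \cite{rao}.

\begin{lemma}[Properties of the Selection Rule]\label{lem:sel}\mbox{}

1) For every $\V$, we have $\|\V_{\cT}\|\leq\|\V_{\Sel(\V)}\|$.
Equivalently, $\|\V-\V_{\Sel(\V)}\|\leq\|\V-\V_{\cT}\|$.

2) In Algorithm \ref{alg:msp}, we always have
$|\cT\cup\cS_{l}|\leq s_{1}$ and $|\cT\cup\cA|\leq s_{2}$.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Recovery Distortion}

Let $r_{a}=\|\Y-\Phi\Z\|$ be the residue norm after Step 2B. The
following lemma passes from $r_{l}$ to $r_{a}$, and then from $r_{a}$
to $r_{l+1}$.

\begin{lemma}[Gain and Loss in One Iteration]\label{lem:iter}
Each iteration of Algorithm \ref{alg:msp} satisfies
\begin{align}
\kappa r_{a}^{2} & \leq(\kappa-1)r_{l}^{2}+\eta^{2},\label{eq:gain}\\
r_{l+1} & \leq\sqrt{\kappa}\,r_{a}+(1+\sqrt{\kappa})\eta.\label{eq:loss}
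\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Without noise, the lemma gives $r_{l+1}^{2}\leq(\kappa-1)r_{l}^{2}$.
This is a contraction when $\kappa<2$, that is, when $\delta<1/3$.
With noise, we obtain the main theorem.

\begin{thm}[Recovery Distortion Bound]\label{thm:main}
Suppose $\delta<1/3$, and put
\[
C=\frac{1}{\sqrt{1-\delta_{s_{1}|d}}}\left(1+\frac{5}{2-\kappa}\right).
\]
Then Algorithm \ref{alg:msp} stops, and the following hold.

(i) The output satisfies
\begin{equation}
\|\X-\Xh\|\leq\max\left(C\eta,\;
\frac{\gamma+\eta}{\sqrt{1-\delta_{s_{1}|d}}}\right).\label{eq:main}
\end{equation}

(ii) If $\min_{k\in\cT}\|\X[k]\|$ exceeds the right side of
(\ref{eq:main}), then $\cT\subseteq\hat{\cT}$ and
\begin{equation}
\|\X-\Xh\|\leq\frac{\eta}{\sqrt{1-\delta_{\bar{s}|d}}}.\label{eq:oracle}
\end{equation}

(iii) If $\delta<0.246$, then $C\leq C_{4}$, where $C_{4}$ is given in
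Table \ref{tab:const}.
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{table}
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|}
\hline
$C_{1}$ & $\frac{2\delta\sqrt{1+\delta}\sqrt{1-\delta+4\delta^{2}+4\delta^{3}}}{(1-\delta)^{2}}$\\
\hline
$C_{2}$ & $2\sqrt{\frac{1+\delta_{\bar{s}|d}}{1-\delta_{s_{1}|d}}}
+\sqrt{1+\delta_{\bar{s}|d}}\sqrt{1+\frac{4\delta^{2}(1+\delta)}{1-\delta_{s_{1}|d}}}$\\
 & $\times\Big(\frac{2\delta}{(1-\delta_{\bar{s}|d})\sqrt{1-\delta_{s_{1}|d}}}
+\frac{2\sqrt{1+\delta_{\bar{s}|d}}}{1-\delta_{\bar{s}|d}}\Big)+1$\\
\hline
$C_{4}$ & $\frac{1}{\sqrt{1-\delta_{s_{1}|d}}}\Big(1+\frac{C_{2}}{1-C_{1}}\Big)$\\
\hline
\end{tabular}
\medskip
\caption{\label{tab:const}The constants of \cite{rao}, used here only
for comparison.}
\end{table}

\begin{remrk}[Interpretation of Theorem \ref{thm:main}]
The theorem of Rao and Lau consists of (i) and (ii) for
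$\delta<0.246$, with $C_{4}$ in place of $C$. By (iii), it is
contained in Theorem \ref{thm:main}. We add two comments.
\end{remrk}
\begin{itemize}
\item \textbf{Size of the Constant}: As $\delta$ approaches $0.246$,
the factor in parentheses stays below $16$ in $C$, while it exceeds
$600$ in $C_{4}$.
\item \textbf{Role of the Splitting}: Take $\eta=0$. The customary
treatment of the refinement (cf.\ \cite[Sec.~5.1]{jtk}) bounds the
discarded part of $\Z$ by the whole error $\|\X-\Z\|$. Here that gives
$r_{l+1}^{2}\leq r_{a}^{2}+\beta\|\X-\Z\|^{2}\leq(1+\kappa)r_{a}^{2}$.
Combined with (\ref{eq:gain}), this contracts only for
$\delta<\sqrt{5}-2\approx0.236$. We instead bound the discarded part
by the error \emph{outside} $\cT$, and bound $r_{a}$ by the error
\emph{on} $\cT$. The two parts are orthogonal, so the factor
$1+\kappa$ drops to $\kappa$.
\end{itemize}

\subsection{Convergence Speed}

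Lemma \ref{lem:iter} already gives the geometric decay
\[
r_{l+1}\leq\sqrt{\kappa-1}\,r_{l}+(2+\sqrt{\kappa})\eta.
\]
The iteration count in \cite[Thm.~2]{rao} uses the ratio $C_{1}$,
which is smaller than $\sqrt{\kappa-1}$ for small $\delta$. For
completeness, we recover that count as well. Only here do we use the
operator norm form of the RIP and an identification estimate, both as
in \cite{song}.

\begin{thm}[Convergence Speed]\label{thm:speed}
If $\delta<1/3$, then each iteration satisfies
\begin{equation}
r_{l+1}\leq(\kappa-1)r_{l}+5\eta.\label{eq:rate}
\end{equation}
If $\delta<0.246$ and $b=C_{2}\eta/(1-C_{1})$, then Algorithm
\ref{alg:msp} stops within $n$ iterations for every integer $n\geq1$
with
\begin{equation}
C_{1}^{n}\left(\sqrt{1+\delta_{\bar{s}|d}}\,\|\X\|+\eta-b\right)
\leq\gamma-b.\label{eq:count}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

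The hypotheses of \cite[Thm.~2]{rao} amount to $\|\X\|+\eta>b$ and
$\gamma>b$. Under them, solving (\ref{eq:count}) for $n$ gives the
count $n_{co}$ stated there, rounded up to a positive integer.

\section{Robustness to Model Mismatch}

When $|\cT\cap\cT_{0}|\geq s_{c}$ may fail, Rao and Lau use a
conservative M-SP \cite[Alg.~2]{rao}. In Steps 2A and 2C it selects
the $\bar{s}$ largest chunks without restriction. It also adds at most
$s_{c}$ indices of $\cT_{0}$ to $\cA$.

For this selection rule, part 1) of Lemma \ref{lem:sel} follows from
$|\cT|\leq\bar{s}$ alone. Part 2) holds by direct counting, with
$2\bar{s}$ in place of $s_{1}$ and with
\[
s_{3}=3\bar{s}+\min(s_{c},|\cT_{0}\setminus\cT|)
\]
in place of $s_{2}$. Beyond Lemma \ref{lem:sel}, our proofs require of
$\cA$ only that it contain $\cS_{l}$ and the selected indices. Hence,
after these two replacements, Theorem \ref{thm:main}(i)--(ii) and
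(\ref{eq:rate}) hold for the conservative M-SP whenever
$\delta_{s_{3}|d}<1/3$, whether or not $s_{c}$ is correct.

\section{Conclusions}

In this paper, we derived the distortion bound of the M-SP from two
inequalities between residue norms. The derivation uses only LS
optimality, the selection rule and the two-sided bound (\ref{eq:rip}).
It keeps the RIP order of \cite{rao}, allows a larger RIP constant,
and gives a smaller distortion constant.

\appendix

\subsection{Proof of Lemma \ref{lem:sel}}

1) The set $\cT\cap\cU_{1}$ has at most $s_{c}$ elements and lies in
$\cT\cap\cT_{0}$. Extend it to a set $\cT'\subseteq\cT\cap\cT_{0}$
with exactly $s_{c}$ elements. The choice of $\cU_{1}$ gives
$\|\V_{\cT'}\|\leq\|\V_{\cU_{1}}\|$. The set $\cT\setminus\cT'$ avoids
$\cU_{1}$ and has at most $\bar{s}-s_{c}$ elements, so
$\|\V_{\cT\setminus\cT'}\|\leq\|\V_{\cU_{2}}\|$. Squaring and adding
proves the claim.

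2) Each of $\cT$, $\cS_{l}$ and $\Sel(\Phi^{H}\R_{l})$ has at most
$\bar{s}$ elements, of which at most $\bar{s}-s_{c}$ lie outside
$\cT_{0}$. A union of $j$ such sets therefore has at most
$\min(j\bar{s},\,|\cT_{0}|+j(\bar{s}-s_{c}))$ elements. This equals
$s_{1}$ for $j=2$ and $s_{2}$ for $j=3$.

\subsection{Proof of Lemma \ref{lem:iter}}

We apply (\ref{eq:rip}) only to matrices supported in $\cT\cup\cA$,
which Lemma \ref{lem:sel} permits.

\emph{Proof of (\ref{eq:gain})}: Put $\G=\Phi^{H}\R_{l}$ and
$g=\|\G_{\cA}\|$. By LS orthogonality, $\G$ vanishes on $\cS_{l}$, so
Lemma \ref{lem:sel} gives $\|\G_{\cT\cup\cS_{l}}\|=\|\G_{\cT}\|\leq g$.
We use the expansion
\[
\|\Y-\Phi(\Xh_{l}+\D)\|^{2}=r_{l}^{2}-2\langle\G,\D\rangle+\|\Phi\D\|^{2}
\]
twice. For $\D=\X-\Xh_{l}$, which is supported in $\cT\cup\cS_{l}$, it
gives
\[
\eta^{2}\geq r_{l}^{2}-2g\|\D\|+\alpha\|\D\|^{2}\geq r_{l}^{2}-g^{2}/\alpha.
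\]
For $\D=\G_{\cA}/\beta$, the matrix $\Xh_{l}+\D$ is supported in
$\cA$, so the optimality of $\Z$ gives
\[
r_{a}^{2}\leq r_{l}^{2}-2g^{2}/\beta+g^{2}/\beta=r_{l}^{2}-g^{2}/\beta.
\]
Hence $\kappa r_{a}^{2}\leq\kappa r_{l}^{2}-g^{2}/\alpha
\leq(\kappa-1)r_{l}^{2}+\eta^{2}$.

\emph{Proof of (\ref{eq:loss})}: Split the error of $\Z$ into its
parts on and outside $\cT$:
\[
u=\|\X-\Z_{\cT}\|,\qquad v=\|\Z-\Z_{\cT}\|,
\]
so that $u^{2}+v^{2}=\|\X-\Z\|^{2}$. Since $\Z_{\cT}$ is supported in
$\cA$, the optimality of $\Z$ gives
\[
r_{a}\leq\|\Y-\Phi\Z_{\cT}\|\leq\eta+\sqrt{\beta}\,u.
\]
Next, the optimality of $\Xh_{l+1}$, LS orthogonality on $\cA$, and
Lemma \ref{lem:sel} give, in turn,
\begin{align}
r_{l+1}^{2} & \leq\|\Y-\Phi\Z_{\cS_{l+1}}\|^{2}\nonumber\\
 & =r_{a}^{2}+\|\Phi(\Z-\Z_{\cS_{l+1}})\|^{2}
\leq r_{a}^{2}+\beta v^{2}.\label{eq:pyth}
\end{align}
Therefore
\[
r_{l+1}^{2}\leq(\eta+\sqrt{\beta}\,u)^{2}+\beta v^{2}
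\leq\big(\eta+\sqrt{\beta}\,\|\X-\Z\|\big)^{2}.
\]
Finally, $\sqrt{\alpha}\,\|\X-\Z\|\leq\|\Phi(\X-\Z)\|\leq r_{a}+\eta$,
and (\ref{eq:loss}) follows.

\subsection{Proof of Theorem \ref{thm:main}}

While the algorithm runs, $r_{l}$ strictly decreases, so no support
$\cS_{l}$ repeats. Hence the algorithm stops. Put $r=\|\Y-\Phi\Xh\|$
and $c=1+\sqrt{\kappa}$. Since $1\leq\kappa<2$, we have $2\leq c<5/2$.

(i) We claim that
\begin{equation}
r\leq\max\left(\gamma,\;\frac{5\eta}{2-\kappa}\right).\label{eq:res}
\end{equation}
This is clear if $r\leq\gamma$ or $r\leq c\eta$. Otherwise the
algorithm stopped with $c\eta<r=r_{l}\leq r_{l+1}$, and Lemma
\ref{lem:iter} gives
\[
(r-c\eta)^{2}\leq\kappa r_{a}^{2}\leq(\kappa-1)r^{2}+\eta^{2}.
\]
Expanding and using $c\geq1$, we get
$(2-\kappa)r^{2}\leq2c\eta r\leq5\eta r$, which proves (\ref{eq:res}).
Since $|\cT\cup\hat{\cT}|\leq s_{1}$,
\[
\sqrt{1-\delta_{s_{1}|d}}\,\|\X-\Xh\|\leq\|\Phi(\X-\Xh)\|\leq r+\eta,
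\]
and (\ref{eq:main}) follows.

(ii) An index $k\in\cT\setminus\hat{\cT}$ would give
$\|\X-\Xh\|\geq\|\X[k]\|$, contrary to (\ref{eq:main}). Thus
$\cT\subseteq\hat{\cT}$, and $\Xh-\X$ is supported in $\hat{\cT}$. The
decomposition $\N=(\Y-\Phi\Xh)+\Phi(\Xh-\X)$ is then orthogonal, so
$\|\Phi(\Xh-\X)\|\leq\eta$. As $|\hat{\cT}|\leq\bar{s}$, this gives
(\ref{eq:oracle}).

(iii) Multiplying out the radicals in $C_{1}$, we obtain
\[
C_{1}=\frac{2\delta\sqrt{1+3\delta^{2}+8\delta^{3}+4\delta^{4}}}{(1-\delta)^{2}}
\geq\frac{2\delta}{1-\delta}=\kappa-1.
\]
Moreover, $C_{1}$ increases with $\delta$ and is below $0.993$ at
$\delta=0.246$. Hence $0<1-C_{1}\leq2-\kappa$. The three summands of
$C_{2}$ are at least $2$, $2$ and $1$, so $C_{2}\geq5$. Thus
$C\leq C_{4}$.

\subsection{Proof of Theorem \ref{thm:speed}}

Put $\Omega=\cT\cup\cA$. By (\ref{eq:rip}), the Gram matrix of the
columns of $\Phi$ belonging to $\Omega$ has its eigenvalues in
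$[1-\delta,1+\delta]$. Let $\V$ be $\Xh_{l}$ or $\Z$. Its residue norm
is at most $r_{l}$, so $\|\X-\V\|\leq(r_{l}+\eta)/\sqrt{\alpha}$.
Therefore
\begin{align*}
\Delta(\V) & \triangleq\big(\Phi^{H}(\Y-\Phi\V)\big)_{\Omega}-(\X-\V)\\
 & =\big((\Phi^{H}\Phi-\mathbf{I})(\X-\V)+\Phi^{H}\N\big)_{\Omega}
\end{align*}
has norm at most
$\epsilon\triangleq\delta(r_{l}+\eta)/\sqrt{\alpha}+\sqrt{\beta}\,\eta$.

On $\cA\setminus\cT$, LS orthogonality gives $\Delta(\Z)=\Z$. Hence
$v\leq\epsilon$ in (\ref{eq:pyth}).

Now let $\Delta=\Delta(\Xh_{l})$ and $\G=\Phi^{H}\R_{l}$. The matrix
$\G$ vanishes on $\cS_{l}$ and equals $\Delta$ on
$\cA\setminus(\cT\cup\cS_{l})$. Together with
$\|\G_{\cT}\|\leq\|\G_{\cA}\|$, this gives
\[
\|\G_{\cT\setminus\cA}\|\leq\|\G_{\cA\setminus\cT}\|
\leq\|\Delta_{\cA\setminus\cT}\|.
\]
Since $\X=\G-\Delta$ on $\cT\setminus\cA$, we obtain
\[
\|\X_{\cT\setminus\cA}\|\leq\|\Delta_{\cA\setminus\cT}\|
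+\|\Delta_{\cT\setminus\cA}\|\leq\sqrt{2}\,\epsilon.
\]
Thus $r_{a}\leq\|\Y-\Phi\X_{\cA}\|\leq\eta+\sqrt{2\beta}\,\epsilon$,
and (\ref{eq:pyth}) yields
\[
r_{l+1}\leq\eta+\sqrt{3\beta}\,\epsilon
=\sqrt{3\kappa}\,\delta\,(r_{l}+\eta)+(1+\sqrt{3}\,\beta)\eta.
\]
Here $\sqrt{3\kappa}\,\delta=\delta\sqrt{3\alpha\beta}/\alpha
\leq2\delta/\alpha=\kappa-1<1$ and $1+\sqrt{3}\,\beta<4$. This proves
(\ref{eq:rate}).

For $\delta<0.246$, Appendix C shows that $\kappa-1\leq C_{1}<1$ and
$5\leq C_{2}$. Hence $r_{l+1}-b\leq C_{1}(r_{l}-b)$. Also,
$r_{0}\leq\sqrt{1+\delta_{\bar{s}|d}}\,\|\X\|+\eta$. If the algorithm
reaches its $n$-th iteration, then (\ref{eq:count}) gives
$r_{n}\leq\gamma$, and it stops there.

\begin{thebibliography}{9}

\bibitem{dai} W.~Dai and O.~Milenkovic, ``Subspace pursuit for
compressive sensing signal reconstruction,'' \emph{IEEE Trans. Inf.
Theory}, vol.~55, no.~5, pp.~2230--2249, 2009.

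\bibitem{rao} X.~Rao and V.~K.~N.~Lau, ``Compressive sensing with
prior support quality information and application to massive MIMO
channel estimation with temporal correlation,'' arXiv:1506.00899,
2015.

\bibitem{candes} E.~J.~Cand\`es and T.~Tao, ``Decoding by linear
programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12,
pp.~4203--4215, 2005.

\bibitem{eldar} Y.~C.~Eldar and M.~Mishali, ``Robust recovery of
signals from a structured union of subspaces,'' \emph{IEEE Trans. Inf.
Theory}, vol.~55, no.~11, pp.~5302--5316, 2009.

\bibitem{song} C.-B.~Song, S.-T.~Xia, and X.-J.~Liu, ``Improved
analyses for SP and CoSaMP algorithms in terms of restricted isometry
constants,'' arXiv:1309.6073, 2013.

\bibitem{jtd} P.~Jain, A.~Tewari, and I.~S.~Dhillon, ``Orthogonal
matching pursuit with replacement,'' in \emph{Proc. NIPS}, 2011,
arXiv:1106.2774.

\bibitem{jtk} P.~Jain, A.~Tewari, and P.~Kar, ``On iterative hard
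thresholding methods for high-dimensional M-estimation,'' in
\emph{Proc. NIPS}, 2014, pp.~685--693, arXiv:1410.5137.

\bibitem{ssz} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang, ``Trading
accuracy for sparsity in optimization problems with sparsity
constraints,'' \emph{SIAM J. Optim.}, vol.~20, no.~6, pp.~2807--2832,
2010.

\end{thebibliography}

\end{document}
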